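# The logarithm in double smoothing is the price of constant coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract**

The double smoothing technique of Devolder, Glineur and Nesterov minimizes a regularized dual function by a gradient scheme with constant coefficients, in $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations. We ask whether a better scheme of this kind can remove the logarithm. We allow every time-invariant linear recursion, with unlimited memory and with coefficients tuned to $\epsilon$. We assume that the output is a time-invariant combination of test points and gradients with bounded total weight, and that the accuracy must hold at all iterations from some moment on. In this model, smooth convex minimization has complexity $\Theta(\sqrt{LR^2/\epsilon}\,\ln(\Delta/\epsilon))$ for large $\Delta/\epsilon$. Here $L$ is the Lipschitz constant of the gradient, and $R$ and $\Delta$ bound the initial distance and residual. Thus, regularization followed by constant momentum is optimal, including the logarithm, which is avoidable on quadratic functions. For schemes that stay bounded on quadratics, the lower bound extends to the smoothed duals of control problems. We also find, up to absolute constants, the trade-off between linear rate and overshoot.

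**Keywords:** convex optimization, fast gradient methods, stationary schemes, lower complexity bounds, smoothing technique.

## 1 Introduction

In this paper, we study a feature of the double smoothing technique [4] which is easy to overlook: its minimization scheme never uses the iteration counter. The desired accuracy $\epsilon$ determines the smoothing parameters, these determine a step size and a momentum, and the same recursion is then repeated. The resulting complexity bound contains a factor $\ln\frac1\epsilon$.

Such factors are typical for regularization. They can be removed by changing the parameters during the run, both for the function value [1, 9] and for the norm of the gradient [6, 10]. Our question is whether this change is necessary. A longer memory, better constants or an averaged output might conceivably do the same job.

Time-invariant schemes have been studied in [2, 3, 7, 12]. The closest result is due to Arjevani and Shamir [3]. They show that such schemes cannot improve on the $O(L/\epsilon)$ complexity of the gradient method if their coefficients depend only on $L$. The method of [4] escapes this bound because its coefficients depend on $\epsilon$. For this situation, we know of no lower bound better than the general one, $\Omega(\sqrt{LR^2/\epsilon})$. The lower bounds of [2, 3, 12] are based on quadratic functions, and we will see that quadratics cannot close the gap.

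We prove that the logarithm is necessary, under two conventions which the method of [4] satisfies. First, the output is a time-invariant combination of test points and gradients with bounded total weight. Second, the accuracy is required at all iterations $k\ge N$. The recursion for the test points is arbitrary.

Our difficult function is a quadratic plus one smoothed hinge. The hinge pushes in one direction only, so its total impulse cannot cancel. A scheme that reacts strongly to the small gradients at the end of the run must react equally strongly to this impulse. It is thrown far from the solution, and the logarithm is the cost of returning.

The same effect concerns estimate (14) of [4], which asserts that the iterates never move farther from the solution than the starting point. We show that this assertion is false, although the complexity order obtained in [4] is unaffected. Moreover, no accelerated time-invariant linear recursion keeps its test points in the initial ball. Transients of particular momentum methods are analyzed in [8], with quadratic examples and unrestricted initial states. The asymptotic rate of the constant-momentum method is studied in [11]. Our bound applies to all such recursions started at rest.

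The paper is organized as follows. Section 2 defines the schemes and states the main theorem. Section 3 gives bounds on their transfer functions, and Section 4 proves the lower bound. Section 5 treats rate and overshoot. Section 6 shows that the usual constant momentum does not accelerate without regularization. In Section 7, we return to optimal control.

## 2 Stationary schemes and their complexity

All norms are Euclidean, and the dimension is finite but arbitrary. As in [4], $F_L^{1,1}$ is the class of convex functions with $L$-Lipschitz gradient, and $S^{1,1}_{\kappa,L}$ is its subclass of $\kappa$-strongly convex functions. We write $\chi=L/\kappa$, and denote a minimizer by $x^*$ and the optimal value by $f^*$.

**Definition 1** *A stationary scheme starts at $x_0=0$ and generates test points $x_k$ and outputs $y_k$ by*
$$g_k=\tfrac1L\nabla f(x_k),\qquad x_k=-\sum_{i=1}^k h_i\,g_{k-i},\qquad y_k=\sum_{i=0}^k(\alpha_ix_{k-i}-\beta_ig_{k-i}).\tag{1}$$
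*The real coefficients may depend on the accuracy and on the parameters of the problem class, but not on $f$. The gain of the scheme is $\sum_{i\ge0}(|\alpha_i|+|\beta_i|)$.*

The gain puts no restriction on the $h_i$. Any fixed average of test points and of gradient steps from them has gain at most 2. Our basic example is
$$y_k=x_k-g_k,\qquad x_{k+1}=y_k+m(y_k-y_{k-1}),\qquad y_{-1}=x_0,\tag{2}$$
for which $h_i=1+m+\dots+m^i$. The method used in [4] corresponds to $m=\frac{\sqrt\chi-1}{\sqrt\chi+1}$. On $S^{1,1}_{\kappa,L}$ it satisfies (Theorem 2.2.3 in [9])
$$f(y_k)-f^*\le2(f(0)-f^*)e^{-k/\sqrt\chi},\qquad \|y_k-x^*\|^2\le2\chi e^{-k/\sqrt\chi}\|x^*\|^2.\tag{3}$$

Denote by $H,\alpha,\beta,X,Y,G$ the formal generating series of the sequences in (1). For example, $H(\zeta)=\sum_{i\ge1}h_i\zeta^i$. Then
$$X=-HG,\qquad Y=-EG,\qquad E\stackrel{\rm def}{=}\alpha H+\beta.$$

Regularization does not take us out of this class. Apply a scheme to $f+\frac\kappa2\|\cdot\|^2$, with the constant $L+\kappa$, and put $q=\frac{\kappa}{L+\kappa}$. This replaces $G$ by $(1-q)G+qX$. The result is the stationary scheme for $f$ with
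$$\tilde H=\frac{(1-q)H}{1+qH},\qquad\tilde\alpha=\alpha-q\beta,\qquad\tilde\beta=(1-q)\beta,\tag{4}$$
and its gain is no larger.

**Theorem 1** *For every $\Gamma\ge1$ there is a constant $C_\Gamma$ such that the following holds for all stationary schemes of gain at most $\Gamma$, with $c=\frac1{500\sqrt\Gamma}$.*

*(a) Let $C_\Gamma\epsilon\le\Delta\le\frac12LR^2$. Suppose that $f(y_k)-f^*\le\epsilon$ for all $k\ge N$ and all $f\in F_L^{1,1}$ with $\|x^*\|\le R$ and $f(0)-f^*\le\Delta$. Then*
$$N\ge c\sqrt{\frac{LR^2}{\epsilon}}\,\ln\frac\Delta\epsilon.$$

*(b) Let $C_\Gamma\epsilon\le LR$. Suppose that $\|\nabla f(y_k)\|\le\epsilon$ for all $k\ge N$ and all $f\in F_L^{1,1}$ with $\|x^*\|\le R$. Then*
$$N\ge c\sqrt{\frac{LR}{\epsilon}}\,\ln\frac{LR}\epsilon.$$

*(c) Let $\chi\ge C_\Gamma$. Suppose that $\|y_k-x^*\|\le\frac12\|x^*\|$ for all $k\ge N$ and all $f\in S^{1,1}_{\kappa,L}$. Then $N\ge c\sqrt\chi\,\ln\chi$.*

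*All three orders are attained by schemes of gain at most 2.*

The last statement follows from (3) and (4). For (c), use (3) directly. For (a), regularize with $\kappa=\epsilon/R^2$, which changes the optimal value by at most $\epsilon/2$. For (b), take $\kappa=\epsilon/(2R)$. The regularized minimizer $x_\kappa$ has norm at most $R$, and therefore $\|\nabla f(y_k)\|\le\kappa R+L\|y_k-x_\kappa\|$.

With variable coefficients, the logarithm disappears in all three cases [6, 9, 10]. We have not tried to optimize $c$ and $C_\Gamma$.

**Remark 1** *Statement (a) is false for the subclass of quadratic functions.* Take $h_i=i$, and let $y_k$ be the mean of the last $N$ test points. In an eigendirection with curvature $4L\sin^2\frac\vartheta2\le L$, the initial error is multiplied at step $k$ by $\cos((k+\frac12)\vartheta)/\cos\frac\vartheta2$. A sum of $N$ consecutive numerators is at most $1/\sin\frac\vartheta2$ in absolute value, and $\cos^2\frac\vartheta2\ge\frac34$. Hence $f(y_k)-f^*\le3LR^2/N^2$ for all $k\ge N$.

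## 3 Bounds on transfer functions

From now on, we scale the problem so that $L=R=1$. Define
$$B_\lambda=\frac{H}{1+\lambda H}=\sum_{k\ge1}b_k(\lambda)\zeta^k,\qquad C_\lambda=\frac{E}{1+\lambda H}.$$
On the univariate function $\frac\lambda2(s-1)^2$ we have $G=\lambda X-\frac\lambda{1-\zeta}$, and so
$$X=\frac{\lambda B_\lambda}{1-\zeta},\qquad Y=\frac{\lambda C_\lambda}{1-\zeta}.\tag{5}$$

We call a scheme *stable* if $H$ is analytic in the open unit disc and takes no value in $(-\infty,-1]$ there. This is the gain-margin viewpoint used for asymptotic rates in [12].

**Lemma 1** *Let $E\ne0$. If the outputs are bounded on $\frac\lambda2(s-1)^2$ for each $\lambda\in(0,1)$, then the scheme is stable.*

Proof:
By (5), each $C_\lambda$ with $\lambda\in(0,1)$ is analytic in the disc. For $\lambda\ne\lambda'$ we have
$$H\cdot(\lambda C_\lambda-\lambda'C_{\lambda'})=C_{\lambda'}-C_\lambda,\qquad \lambda C_\lambda-\lambda'C_{\lambda'}=\frac{(\lambda-\lambda')E}{(1+\lambda H)(1+\lambda'H)}\ne0.$$
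Thus $H$ is meromorphic in the disc, and so is $E=C_\lambda(1+\lambda H)$.

If $H$ is constant, then $H=0$ and we are done. Otherwise, its image in the Riemann sphere is open. Suppose that this image meets $(-\infty,-1)$. Then $1+\lambda H$ has a zero in the disc for uncountably many $\lambda\in(0,1)$. These zeros are distinct, and $E$ vanishes at each of them, which is impossible. Hence the image omits $(-\infty,-1)$. Being open, it also omits $-1$ and $\infty$. □

We use Carathéodory's inequality in the following form (see [5]). If $K$ is analytic in the disc, $K(0)=1$ and $\operatorname{Re}K>\frac12$, then all Taylor coefficients of $K$ have modulus at most 1.

**Lemma 2** *For a stable scheme and $\lambda\in[0,1)$, we have*
$$|b_k(\lambda)|\le4k,\qquad \sqrt{\lambda(1-\lambda)}\,|b_k(\lambda)|\le2.\tag{6}$$

Proof:
The principal root $P=\sqrt{1+H}$ has positive real part. Therefore $\omega=\frac{P-1}{P+1}$ satisfies $|\omega|<1$ and $\omega(0)=0$, and $H=4\omega/(1-\omega)^2$. Put $\lambda=\sin^2\frac\vartheta2$ and $K_\pm=(1-e^{\pm i\vartheta}\omega)^{-1}$. Both functions $K_\pm$ satisfy the conditions of Carathéodory's inequality. Moreover,
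$$B_\lambda=4\omega K_+K_-=4e^{-i\vartheta}(K_+-1)K_-,\qquad i\sin\vartheta\cdot B_\lambda=2(K_+-K_-).$$
The first identity gives the first bound. The second gives the second, since $\sin\vartheta=2\sqrt{\lambda(1-\lambda)}$. □

## 4 Lower complexity bound

### 4.1 Two test functions

Fix $\Gamma\ge1$, numbers $\delta,\eta$ and an integer $N$ such that
$$0<\delta\le\frac1{100\Gamma},\qquad2\delta\le\eta\le\frac{\sqrt\delta}2,\qquad N\ge\delta^{-1/2}.\tag{7}$$
Put $\lambda_0=8\delta$. Our first function is
$$f_0(s)=\tfrac{\lambda_0}2(s-1)^2.$$

The second one uses a tridiagonal matrix, as in the classical lower bounds [9]. Define the symmetric matrix $\Lambda$ of size $3N$ by $\langle\Lambda v,v\rangle=\sum_{i<3N}(v^{(i+1)}-v^{(i)})^2$, and let
$$A=\lambda_0I+\tfrac1{32}\Lambda,\qquad\text{so that}\qquad\lambda_0I\preceq A\preceq\tfrac14I.$$
Let $e\in\mathbb R^{3N}$ have its first $N$ coordinates equal to $N^{-1/2}$, and the others zero. For $(s,v)\in\mathbb R\times\mathbb R^{3N}$, set
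$$f_1(s,v)=\psi(s+\langle e,v\rangle)+\tfrac12\langle Av,v\rangle,\qquad\psi(\tau)=\max_{0\le a\le1}\Big[\eta a(1-\tau)-\tfrac\delta2a^2\Big].$$

The function $-\psi'$ takes values in $[0,\eta]$ and equals $\eta$ for $\tau\le\frac12$. Its Lipschitz constant is $\eta^2/\delta\le\frac14$. Hence $f_1\in F_1^{1,1}$. The point $(1,0)$ is a minimizer, $f_1^*=0$, and $f_1(0)\le\eta$. The gradient has the form $(-w,Av-we)$ with $w\ge0$, and so
$$f_1(s,v)\ge4\delta\|v\|^2,\qquad\|\nabla f_1(s,v)\|\ge\tfrac1{\sqrt2}\|Av\|\ge4\delta\|v\|.\tag{8}$$

**Lemma 3** *Let $\hat\kappa\ge0$ and $\sigma=32(\lambda_0+\hat\kappa)$. The last $N$ coordinates of $z=(A+\hat\kappa I)^{-1}e$ form a vector of norm at least*
$$\frac{e^{-3N\sqrt\sigma}}{3(\lambda_0+\hat\kappa)}.$$

Proof:
We have $(\Lambda+\sigma I)z=32e\ge0$. At a smallest coordinate of $z$, the corresponding coordinate of $\Lambda z$ is nonpositive. Thus $z\ge0$.

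Let $p\ge1$ solve $p+p^{-1}=2+\sigma$. Then $1+\sigma\le p\le e^{\sqrt\sigma}$. The first row gives $z^{(2)}\le pz^{(1)}$. If $z^{(i)}\le pz^{(i-1)}$, then
$$z^{(i+1)}\le(2+\sigma)z^{(i)}-z^{(i-1)}\le pz^{(i)}.$$
The same induction works from the other end. Hence every coordinate is at least $p^{-3N}$ times the mean coordinate. Summing the rows, we find that this mean equals $1/(3\sqrt N(\lambda_0+\hat\kappa))$. □

### 4.2 The main estimate

Let us run the same scheme on both functions. We denote its outputs on $f_0$ by $y_k$, and the $v$-components of its outputs on $f_1$ by $\hat v_k$. We will average them with geometric weights, using the parameters
$$\xi=N\sqrt{\Gamma\delta}\ge1,\qquad T=500\,\xi^2N,\qquad r=1-\tfrac1T.$$

**Theorem 2** *Assume (7), and let the scheme be stable with gain at most $\Gamma$. If*
$$\frac1T\sum_{k\ge N}r^k\max\{0,\tfrac13-y_k\}\le\frac1{25},\tag{9}$$
*then*
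$$\frac1T\sum_{k\ge N}r^k\|\hat v_k\|\ge\sqrt{\frac\eta\delta}\;e^{-112\xi}.\tag{10}$$

Proof:
*Step 1: the scheme acts as a weak regularization.* By (5) and (6), on $f_0$ we have
$$|x_k|\le16\delta k(k+1),\qquad|y_k|\le\Gamma\big(1+16\delta k(k+1)\big).\tag{11}$$
In particular, $|y_k|\le17\xi^2$ for $k<N$. Since $r^N\ge1-N/T\ge0.998$, condition (9) gives
$$\lambda_0C_{\lambda_0}(r)\overset{(5)}{=}\frac1T\sum_{k\ge0}r^ky_k\ge\frac{0.998}3-\frac1{25}-\frac{17}{500}>\frac14.$$

By stability, $H(r)>-1$. Also, $|E(r)|\le\Gamma\max\{1,|H(r)|\}$. If $H(r)\le1$, then $C_{\lambda_0}(r)\le2\Gamma<\frac1{4\lambda_0}$, a contradiction. Thus $H(r)>1$. Put $\hat\kappa=1/H(r)$ and $\gamma=E(r)/H(r)\le\Gamma$. Then
$$C_\lambda(r)=\frac\gamma{\lambda+\hat\kappa}\quad(\lambda\ge0),\qquad\frac\gamma{\lambda_0+\hat\kappa}\ge\frac1{32\delta},\qquad\lambda_0+\hat\kappa\le32\Gamma\delta.\tag{12}$$

*Step 2: the hinge delivers a large impulse.* Let $(s_k,v_k)$ be the test points on $f_1$. Put $w_k=-\psi'(s_k+\langle e,v_k\rangle)\in[0,\eta]$ and $W=\sum_kw_k\zeta^k$. The gradients are $(-w_k,Av_k-w_ke)$. Solving (1) in the eigenbasis of $A$, we get
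$$s_k=\sum_{j<k}w_j\,b_{k-j}(0),\qquad v_k=\sum_{j<k}w_j\,b_{k-j}(A)e,\qquad\sum_{k\ge0}\hat v_k\zeta^k=W\,E\,(I+HA)^{-1}e.\tag{13}$$
All factors in the last expression are analytic in the unit disc. By (6),
$$|s_k|,\ \|v_k\|\le2k(k+1)\eta.\tag{14}$$

For $0\le k\le\frac14\eta^{-1/2}$, this gives $s_k+\langle e,v_k\rangle\le\frac12$, and hence $w_k=\eta$. There are at least $\frac14\eta^{-1/2}$ such indices. All of them are below $N$, so $r^k\ge\frac12$ for each. The remaining terms of $W(r)$ are unknown, but they are nonnegative. Therefore
$$W(r)\ge\tfrac18\sqrt\eta.\tag{15}$$

*Step 3: the impulse is still visible after $N$ iterations.* By (12) and (13),
$$\sum_{k\ge0}r^k\hat v_k=W(r)\,\gamma\,(A+\hat\kappa I)^{-1}e.$$
Since $A$ is tridiagonal, induction in (1) shows that $\hat v_k$ is supported on the first $N+k$ coordinates. Thus the terms with $k<N$ vanish on the last $N$ coordinates. Let us restrict the identity to these coordinates and apply Lemma 3. By (12), $3N\sqrt\sigma\le96\xi$. Using (12) and (15), we obtain
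$$\sum_{k\ge N}r^k\|\hat v_k\|\ge\frac{\sqrt\eta}8\cdot\frac{e^{-96\xi}}{96\delta}.$$
It remains to divide by $T\le500\,\xi^3\delta^{-1/2}$, and to note that $384000\,\xi^3\le e^{16\xi}$ for $\xi\ge1$. □

### 4.3 Proof of Theorem 1

Denote by $Z$ the argument of the logarithm in the statement under consideration. Let $\delta$ be $\epsilon/(LR^2)$ in case (a), $\epsilon/(LR)$ in case (b), and $1/\chi$ in case (c). In case (c), we replace the scheme by (4) with $q=\delta$. That is, we apply the original scheme to $(1-\delta)f+\frac\delta2\|\cdot\|^2\in S^{1,1}_{\delta,1}$.

Choose $\eta=\delta\sqrt{Z/2}$ in case (a), and $\eta=\frac12\sqrt\delta$ otherwise. Put $N'=\max\{N,\lceil\delta^{-1/2}\rceil\}$, and construct $f_1$ with $N'$ in place of $N$. For large $Z$, conditions (7) hold, and $\eta/\delta\ge\frac12\sqrt Z$. In case (a), both test functions have initial residual at most $\Delta$.

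In each case, the assumed accuracy excludes $E=0$. It also implies bounded outputs on $\frac\lambda2(s-1)^2$ for every $\lambda\in(0,1)$. In case (a), apply the assumption to $\frac\lambda2(s-s^*)^2$ with small $s^*>0$, and rescale. By Lemma 1, the scheme is stable.

Next, for all $k\ge N'$ we have
$$y_k\ge\tfrac13,\qquad\|\hat v_k\|\le2.$$
In cases (a) and (b), this follows from the definition of $f_0$ and from (8). In case (c), the regularized minimizer for $f_0$ is $\frac{8(1-\delta)}{8(1-\delta)+1}\ge\frac23$. The one for $f_1$ has norm at most 1, so the outputs have norm at most $\frac32$.

Theorem 2 now gives $(Z/4)^{1/4}\le2e^{112\xi}$, with $\xi=N'\sqrt{\Gamma\delta}$. For large $Z$, this yields
$$N'\sqrt{\Gamma\delta}\ge\tfrac1{448}\ln\tfrac Z{64}\ge\tfrac1{500}\ln Z.$$
If $Z$ is large enough in terms of $\Gamma$, this inequality also forces $N'=N$. □

## 5 Rate of convergence and overshoot

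Let $q=1/\chi<1$. Consider the following function from $S^{1,1}_{q,1}$, with minimizer $x^*=1$:
$$\varphi(s)=\tfrac q2(s-1)^2+\tfrac{1-q}2\max\{0,1-s\}^2.$$
Apply to it the method of [4], and put $\varrho=1-\sqrt q$. Then $y_{-1}=0$ and $y_0=1$. By (2),
$$(1-q)(x_{k+1}-1)=2\varrho(y_k-1)-\varrho^2(y_{k-1}-1).$$
When the left-hand side is nonnegative, it equals $y_{k+1}-1$. By induction,
$$y_k-1=k\varrho^{k+1}.$$
For $\chi=100$, we get $y_9-1>3$. As $\chi\to\infty$, the largest distance to the solution is asymptotic to $\sqrt\chi/\exp(1)$.

Thus, the bound by the initial distance in estimate (14) of [4] is false. By (3), it does hold for $k\ge\sqrt\chi\ln(2\chi)$, which is enough for the complexity order claimed there. Let us show that the overshoot cannot be avoided by changing the coefficients.

**Theorem 3** *Let $\chi>1$.*

*(a) Let $\rho\in(0,1)$. Suppose that a stationary scheme satisfies $\limsup_k|x_k-1|^{1/k}\le\rho$ on $\frac\lambda2(s-1)^2$ for every $\lambda\in[q,1]$. Then $1-\rho\le2/\sqrt\chi$, and on the function $\varphi$ we have*
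$$\sup_k|x_k-x^*|\ge\tfrac14\chi(1-\rho)-2.$$

*(b) Let $1\le t\le\sqrt\chi$. On every $f\in S^{1,1}_{q,1}$, scheme (2) with $m=1-\frac1t$ satisfies*
$$\sup_k\|x_k-x^*\|\le t\|x_0-x^*\|,\qquad\limsup_k\|x_k-x^*\|^{1/k}\le1-\frac t{8\chi}.$$

Consequently, if the test points may overshoot by a factor $t\ge1$, then the best achievable value of $1-\rho$ is of order $\min\{t,\sqrt\chi\}/\chi$. A bounded overshoot means the rate of the plain gradient method. The bound $1-\rho\le2/\sqrt\chi$ is classical (see [12]).

Proof:
(a) By (5), $\sum_k(1-x_k)\zeta^k=(1-\lambda B_\lambda)/(1-\zeta)$. Hence, for $\lambda\in[q,1]$, the function $B_\lambda$ is analytic in $|\zeta|<1/\rho$, and $B_\lambda(1)=1/\lambda$. The identity
$$B_\lambda\cdot\big(1+(\lambda-q)B_q\big)=B_q$$
shows that its second factor never vanishes. So $(1-q)B_q$ omits $(-\infty,-1]$. Therefore $P=\sqrt{1+(1-q)B_q}$ has positive real part in this disc. It is real on the real axis, with $P(0)=1$ and $P(1)=\sqrt\chi$.

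By Harnack's inequality, a positive harmonic function $u$ in the unit disc satisfies
$$\frac{u(b)}{u(a)}\le\frac{(1+b)(1-a)}{(1-b)(1+a)},\qquad0\le a<b<1.$$
Take $u(\zeta)=\operatorname{Re}P(\zeta/\rho)$ and $b=\rho$. The choice $a=0$ gives $\sqrt\chi\le2/(1-\rho)$. The choice $a=\rho^2$ gives $P(\rho)\ge\frac12\sqrt\chi$, that is, $(1-q)B_q(\rho)\ge\frac\chi4-1$.

Now run the scheme on $\varphi$. We may assume that $\chi\ge4$ and that $\{x_k\}$ is bounded, since otherwise the claim is trivial. Put $w_k=\max\{0,1-x_k\}$ and $W=\sum_kw_k\zeta^k$. Then $w_0=1$ and $g_k=qx_k-q-(1-q)w_k$. Hence
$$X(\rho)=B_q(\rho)\Big[\frac q{1-\rho}+(1-q)W(\rho)\Big]\ge\frac\chi4-1.$$
Since $(1-\rho)X(\rho)$ is a weighted mean of the $x_k$, the claim follows.

(b) We use two standard potential functions. Translate the problem so that $x^*=0$ and $f^*=0$. For $k\ge-1$, put $F_k=f(y_k)$, $d_k=y_k-y_{k-1}$ with $d_{-1}=0$, and $z_k=y_k+(t-1)d_k$. Then
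$$y_{k+1}=my_k+\tfrac1tz_{k+1},\qquad x_{k+1}=my_k+\tfrac1tz_k.\tag{16}$$
For every $z$, the gradient step satisfies
$$f(y_{k+1})+\tfrac12\|y_{k+1}-z\|^2\le f(z)+\tfrac12\|x_{k+1}-z\|^2.$$
Taking $z=my_k$ and $z=y_k$, we obtain
$$t^2F_{k+1}+\tfrac12\|z_{k+1}\|^2\le(t^2-t)F_k+\tfrac12\|z_k\|^2,$$
$$F_{k+1}+\tfrac12\|d_{k+1}\|^2\le F_k+\tfrac m2\|d_k\|^2.$$
The first inequality gives $\|z_k\|^2\le(t^2-t+1)\|x_0\|^2\le t^2\|x_0\|^2$. By (16), the same bound holds for $y_k$ and $x_k$.

Further, let $V_k=2t^2F_k+\frac12\|z_k\|^2+\frac{t^2}2\|d_k\|^2$. The two inequalities imply
$$V_k-V_{k+1}\ge t\big(F_k+\tfrac12\|d_k\|^2\big).$$
Since $\frac12\|z_k\|^2\le2\chi F_k+t^2\|d_k\|^2$ and $t^2\le\chi$, we have $V_k\le4\chi(F_k+\frac12\|d_k\|^2)$. Thus $V_{k+1}\le(1-\frac t{4\chi})V_k$, which gives the stated rate. □

## 6 Necessity of the second smoothing

In [4], the second smoothing is motivated by the reconstruction of a primal solution. With the usual constant momentum, it is needed already for acceleration. Without regularization, scheme (2) and the heavy-ball method have nondecreasing coefficients $h_i\ge0$, for all nonnegative values of step and momentum.

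**Theorem 4** *Let $N\ge1$ and $0\le h_1\le\dots\le h_N$, where the coefficients may depend on $N$. Then there is a univariate $f\in F_1^{1,1}$ with $x^*=1$ such that $f(x_N)-f^*\ge\frac1{128N}$.*

Proof:
If $h_N\le8$, take $f(s)=\frac1{32N}(s-1)^2$. By induction, $0\le x_k\le\frac12$ for all $k\le N$, and the claim follows.

If $h_N>8$, define $f$ by $f'(s)=\min\{s-1,\frac1{2N}\}$. Then $g_0=-1$, and $g_j\le\frac1{2N}$ for all $j$. Hence $x_N\ge\frac12h_N>4$. Since $f'=\frac1{2N}$ on $[2,4]$, we get $f(x_N)-f^*\ge\frac1N$. □

## 7 Application in optimal control

Theorem 1 concerns all smooth convex functions. The smoothed duals in [4] form a smaller class, since their gradients are bounded. We now show that the logarithm is necessary for them too.

It is enough to consider an integrator which must return to the origin:
$$\min_u\Big\{\int_0^1F(u(t))\,dt:\ \int_0^1Mu(t)\,dt=0,\ \ u(t)\in U\ \text{a.e.}\Big\}.\tag{17}$$
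Its smoothed dual function is
$$\theta_\mu(z)=\max_{u\in U}\Big[-F(u)-\langle Mu,z\rangle-\tfrac\mu2\|u\|^2\Big],$$
and the dual function itself is $\theta=\theta_0$. For $\mu>0$, the maximizer $u_z$ is the reconstructed control. Its terminal state is $Mu_z=-\nabla\theta_\mu(z)$.

Let $\mathcal P$ be the class of problems (17) with the following properties:

- $F$ is convex and quadratic, and $\|M\|\le1$.
- $U$ is convex and compact, and $\frac12\|u\|^2\le1$ on $U$.
- $\theta$ has a minimizer of norm at most 1.

For this class, [4] takes $\mu=\epsilon/4$. It ensures $\theta(y_k)-\theta^*\le\epsilon$ and $\|Mu_{y_k}\|\le2\epsilon$ after $O(\frac1\epsilon\ln\frac1\epsilon)$ iterations.

**Theorem 5** *Fix $\Gamma\ge1$. Let $\epsilon$ be sufficiently small in terms of $\Gamma$, and let $\mu=\epsilon/4$ and $\kappa\ge0$. Consider any stationary scheme with $L=\kappa+1/\mu$ and gain at most $\Gamma$. Assume that its outputs are bounded on each univariate quadratic with curvature in $(\kappa,L)$. Then there are a problem in $\mathcal P$ and an index*
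$$k\ge\frac1{1000\sqrt\Gamma}\cdot\frac1\epsilon\ln\frac1\epsilon$$
*such that the scheme, applied to $\theta_\mu+\frac\kappa2\|\cdot\|^2$, gives both $\theta(y_k)-\theta^*>\epsilon$ and $\|Mu_{y_k}\|>2\epsilon$.*

Proof:
By (4), we may regard the method as a scheme of gain at most $\Gamma$ applied to $\mu\theta_\mu\in F_1^{1,1}$. Choose
$$\delta=\epsilon^2,\qquad\eta=\epsilon^{7/4},\qquad N=\Big\lceil\frac{\ln(1/\epsilon)}{1000\sqrt\Gamma\,\epsilon}\Big\rceil,\qquad K=\lfloor\epsilon^{-9/8}\rfloor.$$
For small $\epsilon$, conditions (7) hold. Below, the constants in $O(\cdot)$ depend only on $\Gamma$.

*Step 1: two control problems.* In the first problem, take
$$U=[-1,1],\qquad M=\tfrac12,\qquad F(p)=-\tfrac p2+\tfrac\mu8(\lambda_0^{-1}-4)p^2.$$
The unconstrained maximizer is $p=-2\lambda_0(s-1)/\mu$. Thus $\mu\theta_\mu=f_0$ in the region $\lambda_0|s-1|<\mu/2$.

In the second problem, let $u=(a,p)$ with $0\le a\le1$, $p\in\mathbb R^{3N}$ and $\|p\|\le1$. Take
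$$Mu=\Big(\tfrac\eta\mu a,\ \tfrac\eta\mu ae+\tfrac12p\Big),\qquad F(u)=\tfrac1\mu\Big(-\eta a+\tfrac{\delta-\mu^2}2a^2\Big)+\tfrac\mu8\langle(A^{-1}-4I)p,p\rangle.$$
This function is convex, and $\|M\|\le\frac12+\sqrt2\,\eta/\mu\le1$. The maximization in $a$ gives $\psi/\mu$. The unconstrained maximizer in $p$ is $-2Av/\mu$. Thus $\mu\theta_\mu=f_1$ in the region $\|Av\|<\mu/2$.

In both problems, $\theta\ge0$, and $\theta$ vanishes at the points $1$ and $(1,0)$, respectively. So both belong to $\mathcal P$, with $\theta^*=0$. If $E=0$, then all outputs are zero, and the first problem proves the theorem. Otherwise, the scheme is stable by Lemma 1.

*Step 2: the first $K$ iterations stay in these regions.* On $f_0$, estimate (11) gives, for $k\le K$,
$$\lambda_0|x_k-1|,\ \lambda_0|y_k-1|=O(\epsilon^{7/4}).$$
On $f_1$, we have $|\lambda b_j(\lambda)|\le3\sqrt\lambda$ on the spectrum of $A$, by (6). Also, $\langle Ae,e\rangle=8\delta+\frac1{32N}\le\epsilon$. By (13) and (1), for $k\le K$,
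$$\|Av_k\|\le3K\eta\sqrt\epsilon\le3\epsilon^{9/8},\qquad\|A\hat v_k\|\le\Gamma(3\epsilon^{9/8}+\eta).$$
All these quantities are $o(\mu)$. Hence, up to step $K$, the runs on the two smoothed duals coincide with the runs on $f_0$ and $f_1$. Their outputs also lie in the two regions.

*Step 3: one of the runs fails.* By (11) and (14), $|y_k|$ and $\|\hat v_k\|$ are $O((k+1)^2)$. Since $T=O(\epsilon^{-1}\ln^3\frac1\epsilon)$, the terms with $k>K$ contribute $o(1)$ to the left-hand sides of (9) and (10).

Suppose that $y_k\ge\frac13$ for all $k\in[N,K]$. Then (9) holds. Since $\xi=\frac1{1000}\ln\frac1\epsilon+o(1)$, the right-hand side of (10) is $(1+o(1))\,\epsilon^{-1/8+0.112}$, which tends to infinity. So $\|\hat v_k\|>1$ for some $k\in[N,K]$.

Thus, for some $k\in[N,K]$, either $y_k<\frac13$ or $\|\hat v_k\|>1$. By the definition of $f_0$, or by (8), the value and the gradient norm of the corresponding test function at this output both exceed $\delta$. It remains to use $\theta\ge\theta_\mu$ and $\delta/\mu=4\epsilon$. □

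Theorems 1 and 5 do not cover restarts, line searches, or outputs selected by comparing function values. They also leave open whether the logarithm persists for outputs of unbounded gain, or when accuracy is required at one prescribed iteration only. Within the model of Section 2, the scheme of [4] has the best possible order of complexity.
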